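# Sharp Sample Complexity of Risk-Sensitive Value Iteration up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

***Abstract*— Learning-based value iteration has been proposed as a model of how a risk-sensitive motor controller is acquired from noisy trajectories. Its convergence is known qualitatively, for a fixed risk parameter α below the breakdown value α∞. This paper determines how many trajectories are needed, uniformly in α. We consider a stabilizable linear plant with positive definite weights and a persistently exciting open-loop input, and ask for a small gain error ε with confidence 1 − δ. Let g be the distance from α ≥ 0 to α∞. If the Riccati solution stays bounded at α∞, the original algorithm, suitably stopped, needs $O(\min\{\varepsilon^{-2}g^{-2+1/k},\varepsilon^{-4k}\}\log(2/\delta))$ trajectories, where k is the size of the largest critical Jordan block. If the solution blows up like $g^{1-\rho}$, a projected version needs $O(\varepsilon^{-2}g^{-2\rho}\log(2/\delta))$. Under a rank condition, no learner with bounded energy per trajectory can improve these orders on both the plant and a nearby alternative. The constants depend on the plant and the experiment, but not on α, ε or δ.**

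## I. INTRODUCTION

Human subjects respond to the variability of a movement cost as well as to its mean [2]. The exponential-of-quadratic criterion [3] describes this attitude by one parameter α. The criterion has a breakdown value $\alpha_\infty$, which corresponds to the optimal $\mathscr H_\infty$ attenuation level [4]. The most robust controllers of the family are thus obtained near the point where the problem ceases to be solvable.

Building on continuous-time value iteration [5], Cui, Pang and Jiang [1] proposed an algorithm that learns the risk-sensitive gain from $L$ noisy trajectories. Their main theorem states that, for fixed $\alpha<\alpha_\infty$ and $\varepsilon>0$, some iteration horizon and all large $L$ give a gain error of at most ε. It provides no rate, confidence level or dependence on α.

Later work proves small-disturbance input-to-state stability of risk-sensitive policy optimization at a fixed feasible α [6]. Sample bounds exist for finite-horizon risk-sensitive policy gradient [7], and online learning of zero-sum linear quadratic games is studied in [8]. For risk-neutral control, there are sharp rates and local lower bounds [9], [10], finite-time guarantees in continuous time [11], and instances made exponentially hard by underactuation [12]. We know of no result that gives the sample complexity as α approaches $\alpha_\infty$.

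In this paper, we replace the main theorem of [1] by a finite-sample theorem that is uniform in α (Theorem 2). Under a rank condition and for $\alpha\ge0$, we prove a matching lower bound (Theorem 3). The main tool is Theorem 1: a small error in value iteration has no more effect than a proportional rescaling of α and of the value matrix, however close α is to breakdown. Two consequences follow. Over compact families of $n$-state plants with bounded Riccati solutions, the worst-case complexity is of order $\varepsilon^{-4n}$, already for stable and fully actuated plants. When the solution blows up, the algorithm of [1] can be suboptimal, and a projection repairs it.

Several ingredients are classical. The inverse Riccati equation, its concavity and the two mechanisms of breakdown come from $\mathscr H_\infty$ theory [13], [14]. Fractional perturbation orders at imaginary Hamiltonian eigenvalues are studied in [15], [16]. Early stopping is a standard regularizer [18], and our lower bound uses the hardest-alternative formulation of [19].

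Section II contains the theory, Section III gives examples, and Section IV concludes.

*Notations:* $\mathbb S^n$ is the space of real symmetric matrices with the order $\preceq$, and vecs is its isometric vectorization. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Positive constants $c,C$ may change between lines. They may depend on the plant, the weights and the exploration input, but never on $\alpha,\varepsilon,\delta,L$ or the iteration time. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

## II. ROBUST REINFORCEMENT LEARNING UP TO BREAKDOWN

### A. Risk-Sensitive Control Near Breakdown

The plant is
$$dx=(Ax+Bu)\,dt+\sum_i N_iu\,dw_i+D\,d\zeta,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and independent Brownian motions $w_i,\zeta$. Throughout, $(A,B)$ is stabilizable, $D\ne0$, and $Q,R\succ0$. As in [1], the target controller minimizes
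$$\lim_{T\to\infty}\frac{2}{\alpha T}\log\mathbb E\exp\Big(\frac\alpha2\int_0^T(x^TQx+u^TRu)\,dt\Big)$$
for (1) without the terms $N_iu\,dw_i$. Those terms still corrupt the data.

Put $G=BR^{-1}B^T$, $W=DD^T$ and
$$\mathcal R_\alpha(P)=A^TP+PA+Q-P(G-\alpha W)P,$$
$$\mathcal F_\alpha(Y)=AY+YA^T+YQY-G+\alpha W.$$
Then $\mathcal F_\alpha(P^{-1})=P^{-1}\mathcal R_\alpha(P)P^{-1}$. The breakdown value is
$$\alpha_\infty=\sup\{\alpha:\ \mathcal F_\alpha(Y)\preceq0\text{ for some }Y\succ0\}.$$
It is finite, because feasibility implies $\alpha W\preceq G+AQ^{-1}A^T$. We use two standard facts.

*Fact 1* [16, Chs. 7, 9]: If $\mathcal F_\alpha(Y)\preceq0$ has a symmetric solution, it has a largest one, $Y_\alpha$. This is the unique symmetric solution of $\mathcal F_\alpha(Y)=0$ for which $H_\alpha=A^T+QY_\alpha$ has its spectrum in the closed right half-plane. If the strict inequality is solvable, the spectrum lies in the open half-plane.

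*Fact 2 (comparison):* Let $f(X)=a^TX+Xa+XbX+d$ with $b,d$ symmetric. If $\dot X_1\preceq f(X_1)$, $\dot X_2\succeq f(X_2)$ and $X_1(0)\preceq X_2(0)$, then $X_1\preceq X_2$ while both exist. Indeed, $Z=X_2-X_1$ satisfies $\dot Z\succeq\tilde a^TZ+Z\tilde a$ with $\tilde a=a+b(X_1+X_2)/2$.

For $\alpha<\alpha_\infty$, set $P_\alpha=Y_\alpha^{-1}$ and $K_\alpha=R^{-1}B^TP_\alpha$. These are the matrices $P^*$ and $K^*$ of [1]. The closed-loop matrix of the associated game is
$$A_\alpha=A-(G-\alpha W)P_\alpha=-Y_\alpha H_\alpha P_\alpha.\tag{2}$$

*Lemma 1:* We have $\alpha_\infty>0$. The map $\alpha\mapsto Y_\alpha$ is continuous, nonincreasing and concave on $(-\infty,\alpha_\infty]$. For $\alpha<\alpha_\infty$, the matrix $-H_\alpha$ is Hurwitz, and $P_\alpha$ is analytic, nondecreasing and convex in α.

*Proof:* The risk-neutral solution gives $Y_0\succ0$. For $Y^\circ=Y_0/2$,
$$\mathcal F_0(Y^\circ)=-Y^\circ QY^\circ-G/2\prec0,\tag{3}$$
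so $\alpha_\infty>0$. Since $\mathcal F$ is nondecreasing in α and jointly convex in $(\alpha,Y)$, the largest solution is nonincreasing and concave. Its limit at $\alpha_\infty$ solves the equation and inherits the spectral property, so it equals $Y_{\alpha_\infty}$. Convex combinations with $(0,Y^\circ)$ give strict feasibility for $0\le\alpha<\alpha_\infty$, and $Y^\circ$ is strictly feasible for $\alpha<0$. Fact 1 and the implicit function theorem give the Hurwitz property and analyticity. Finally, matrix inversion is decreasing and convex. ■

A bar denotes the value at $\alpha_\infty$. The breakdown is *bounded* if $\bar Y\succ0$, and *unbounded* otherwise. Let $k$ be the size of the largest Jordan block of $\bar H$ on the imaginary axis, with $k=0$ if there is none. In the bounded case $k\ge1$, since otherwise $\bar Y$ would continue to a positive definite solution beyond $\alpha_\infty$. Define
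$$g=\alpha_\infty-\max\{\alpha,0\},\qquad p_\alpha=\max\{1,\|P_\alpha\|\}.$$

*Lemma 2:* There is a rational ρ such that $\|\partial_\alpha P_\alpha\|\asymp g^{-\rho}$ as $\alpha\uparrow\alpha_\infty$. It satisfies:

- $\rho=1-\frac1{2k}$ in the bounded case;
- $\rho=2$ in the unbounded case with $k=0$;
- $1+\frac1{2k}\le\rho\le2$ in the unbounded case with $k\ge1$.

In the unbounded case there is $P^\sharp\succeq0$, with $P^\sharp\neq0$ and $\bar YP^\sharp=0$, such that
$$P_\alpha=g^{1-\rho}(P^\sharp+o(1)),\qquad\partial_\alpha P_\alpha=(\rho-1)g^{-\rho}(P^\sharp+o(1)).\tag{4}$$

*Proof:* Differentiating $\mathcal F_\alpha(Y_\alpha)=0$ gives $-\partial_\alpha Y_\alpha=\int_0^\infty e^{-rH_\alpha^T}We^{-rH_\alpha}dr$. By Parseval's identity,
$$-\operatorname{Tr}(Q\,\partial_\alpha Y_\alpha)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\big(W\Pi_\alpha(\omega)^{-1}\big)d\omega,\tag{5}$$
where
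$$\Pi_\alpha(\omega)=(H_\alpha+i\omega I)^*Q^{-1}(H_\alpha+i\omega I)=(A-i\omega I)Q^{-1}(A^T+i\omega I)+G-\alpha W.$$
For $\alpha\ge\alpha_\infty/2$ we have
$$\Pi_\alpha=\bar\Pi+gW=(\alpha\bar\Pi+g\Pi_0)/\alpha_\infty,\qquad\Pi_0\succeq c(1+\omega^2)I.$$
If $-i\omega_0$ is an eigenvalue of $\bar H$ with largest block size $j$, the resolvent has a pole of order $j$ there. Hence, near $\omega_0$,
$$\lambda_{\min}(\Pi_\alpha(\omega))\asymp g+|\omega-\omega_0|^{2j}.$$
Away from these frequencies, $\Pi_\alpha\succeq c(1+\omega^2)I$. So (5) is $O(1)$ if $k=0$, and $O(g^{-1+1/(2k)})$ if $k\ge1$.

Conversely, $\alpha_\infty W\succeq\Pi_0-\Pi_\alpha$ gives $\alpha_\infty\operatorname{Tr}(W\Pi_\alpha^{-1})\ge c/\lambda_{\min}(\Pi_\alpha)-n$. Integrating over $|\omega-\omega_0|\le g^{1/(2k)}$, at a frequency with $j=k$, gives the reverse bound. Thus $\|\partial_\alpha Y_\alpha\|\asymp g^{-1+1/(2k)}$ for $k\ge1$, which settles the bounded case.

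If $\bar Y$ is singular, integrating these bounds gives $\|P_\alpha\|\gtrsim g^{-1/(2k)}$ for $k\geq1$, and $\|P_\alpha\|\gtrsim g^{-1}$ for $k=0$. Concavity gives $Y_\alpha\succeq(g/\alpha_\infty)Y_0$, so $\|P_\alpha\|\lesssim g^{-1}$. The map $\alpha\mapsto P_\alpha$ is semialgebraic, so it has a convergent Puiseux expansion in $g$ [20]. This yields (4) and the range of ρ. The identity $Y_\alpha P_\alpha=I$ gives $\bar YP^\sharp=0$. ■

In particular, $\|\partial_\alpha P_\alpha\|\lesssim g^{-\rho}$ on $[0,\alpha_\infty)$, and $p_\alpha\lesssim g^{-\rho}$ for all $\alpha<\alpha_\infty$.

### B. Robust Value Iteration

Let $P(s;\alpha)$ solve the exact iteration $\dot P=\mathcal R_\alpha(P)$, $P(0)=0$. While it exists, it is positive definite for $s>0$ and nondecreasing in α. We first bound its convergence time without requiring a stability margin.

*Lemma 3:* Let $\alpha\le\alpha_\infty$ and $Y_\alpha\succ0$. Let $\mu_\alpha\ge0$ be the least real part of an eigenvalue of $H_\alpha$. Then, for all $s>0$,
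$$0\preceq P_\alpha-P(s;\alpha)\preceq\frac{2n^24^n\|P_\alpha\|^2}{\lambda_{\min}(Q)}\,\frac{e^{-\mu_\alpha s/n}}{s}\,I.$$

*Proof:* Write $H=H_\alpha$ and $\Gamma(s)=\int_0^se^{rH}Qe^{rH^T}dr$. Differentiation verifies the classical formula $P(s;\alpha)=(Y_\alpha+\Gamma^{-1})^{-1}$ (cf. [17]). Hence
$$P_\alpha-P(s;\alpha)=P_\alpha(P_\alpha+\Gamma)^{-1}P_\alpha\preceq P_\alpha\Gamma^{-1}P_\alpha.$$
We bound Γ in the manner of Turán's power-sum inequalities. The eigenvalues $z_i$ of $T=e^{hH^T}$ satisfy $|z_i|\ge e^{\mu_\alpha h}$, and $\prod_i(I-T/z_i)=0$. Expanding the product and applying Cauchy–Schwarz gives
$$\|v\|^2\le4^ne^{-2\mu_\alpha h}\sum_{j=1}^n\|e^{jhH^T}v\|^2.$$
Integration over $h\in[s/(2n),s/n]$ gives $\Gamma\succeq\lambda_{\min}(Q)\,s\,e^{\mu_\alpha s/n}I/(2n^24^n)$. ■

Noise may push the effective risk parameter past $\alpha_\infty$, where the iteration diverges. The next lemma shows how long the iterate remains useful.

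*Lemma 4:* Suppose $\beta\le\alpha_\infty$, $Y_\beta\succ0$, and $\|e^{-rH_\beta}\|\le\kappa(1+r)^{j-1}$ for $r\ge0$, with $j\ge1$. Let
$$s_f\ge\max\{1,\|P_\beta\|/\|Q\|\},\qquad0\le\tau\le\big(4^j\kappa^2\|Q\|\|W\|s_f^{2j}\big)^{-1}.$$
Then $P(s;\beta+\tau)$ exists on $[0,s_f]$ and satisfies
$$P(s;\beta+\tau)\preceq P_\beta+\frac{\|P_\beta\|^2}{\|Q\|s_f}I.$$

*Proof:* Write $H=H_\beta$ and $\Xi(s)=\int_0^se^{-rH^T}We^{-rH}dr$. The bound on τ gives $4\tau s_f\|Q\|\|\Xi\|\le1$ on $[0,s_f]$. Put $Z=\tau(1+s/s_f)\Xi$. Then $ZQZ\preceq\tau\Xi/s_f$, so
$$\dot Z\succeq-H^TZ-ZH+ZQZ+\tau W=\mathcal F_{\beta+\tau}(Y_\beta-Z).$$
Also $\|Z\|\le1/(2\|Q\|s_f)$, so $Y_\beta-Z\succeq Y_\beta/2$. Therefore $V=(Y_\beta-Z)^{-1}$ satisfies $\dot V\succeq\mathcal R_{\beta+\tau}(V)$ and $\|V-P_\beta\|\le2\|P_\beta\|^2\|Z\|$. Fact 2 finishes the proof. ■

Now consider the inexact iteration, with continuous errors that may grow with the iterate:
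$$\dot P_\Delta=\mathcal R_\alpha(P_\Delta)+\Delta(s),\quad P_\Delta(0)=0,\quad-\eta(I+P_\Delta^2)\preceq\Delta\preceq\eta(I+P_\Delta^2).\tag{6}$$

*Theorem 1:* Let $\alpha\in\mathbb R$ and $\nu=\eta(4+8\|P_0\|^2)/\lambda_{\min}(Q)\le1/2$. Put $\alpha_-=(1-\nu)\alpha$ and $\alpha_+=\alpha/(1-\nu)$. On any interval $[0,s_1]$ on which (6) holds,
$$(1-\nu)P(s;\alpha_-)\preceq P_\Delta(s)\preceq(1-\nu)^{-1}P(s;\alpha_+),\tag{7}$$
the second inequality holding as long as $P(\cdot;\alpha_+)$ exists.

*Proof:* For $Y\in\mathbb S^n$, let $Y^\nu=(1-\nu)Y+\nu Y^\circ$. For every β,
$$\mathcal F_{(1-\nu)\beta}(Y^\nu)=(1-\nu)\mathcal F_\beta(Y)+\nu\mathcal F_0(Y^\circ)-\nu(1-\nu)(Y-Y^\circ)Q(Y-Y^\circ).$$
Let $S=(Y^\circ)^2+(Y-Y^\circ)^2$. By (3), the last two terms sum to at most $-\frac\nu2\lambda_{\min}(Q)S$. Moreover, $I\preceq4\|P_0\|^2S$, and $U^2\preceq2S$ for both $U=Y$ and $U=Y^\nu$. Hence
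$$\mathcal F_{(1-\nu)\beta}(Y^\nu)\preceq(1-\nu)\mathcal F_\beta(Y)-\eta(I+U^2),\qquad U\in\{Y,Y^\nu\}.\tag{8}$$

Since $Q-\eta I\succ0$, variation of constants shows that $P_\Delta(s)\succ0$ for $s>0$. Take $Y=P_\Delta^{-1}$, so that $-\dot Y\succeq\mathcal F_\alpha(Y)-\eta(I+Y^2)$. By (8) with $\beta=\alpha$ and $U=Y$,
$$-\dot Y^\nu\succeq\mathcal F_{\alpha_-}(Y^\nu).$$
Thus $V=(Y^\nu)^{-1}$ satisfies $\dot V\succeq\mathcal R_{\alpha_-}(V)$ and $0\preceq V\preceq P_\Delta/(1-\nu)$. In particular $V(0+)=0$, and Fact 2 gives the first inequality.

Next take $Y=P(s;\alpha_+)^{-1}$. By (8) with $\beta=\alpha_+$ and $U=Y^\nu$, the matrix $V=(Y^\nu)^{-1}$ satisfies
$$\dot V\succeq\mathcal R_\alpha(V)+\eta(I+V^2),\qquad V(0+)=0.$$
The matrix $P_\Delta$ satisfies the reverse differential inequality. So $P_\Delta\preceq V\preceq P(s;\alpha_+)/(1-\nu)$. ■

*Remark 1:* The constant in ν involves only the risk-neutral problem, so (7) does not deteriorate at breakdown. The comparison in [1, Theorem 1] shifts $Q$, covers bounded errors, and gives no explicit estimate.

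### C. Learning-Based Value Iteration

We use the data of [1]. There are $L$ independent trajectories on $[t_1,t_M]$, with the same deterministic initial state and the same bounded deterministic input. The matrices $A,B,N_i$ are unknown, and $D$ is known. Put $z=[x^T,u^T,1]^T$ and
$$\theta(X)=\begin{bmatrix}A^TX+XA&XB&0\\B^TX&\sum_iN_i^TXN_i&0\\0&0&\operatorname{Tr}(WX)\end{bmatrix}.$$
The first two blocks of the top row are denoted $\theta_{xx}$ and $\theta_{xu}$. Given $t_1<\dots<t_M$, let the $j$th rows of Φ and Ψ be
$$\mathbb E\int_{t_j}^{t_{j+1}}\operatorname{vecs}(zz^T)^Tdt,\qquad\mathbb E\big[\operatorname{vecs}(xx^T)^T\big]_{t_j}^{t_{j+1}}.$$
Itô's formula gives $\Phi\operatorname{vecs}\theta(X)=\Psi\operatorname{vecs}X$. Replace the expectations by sample means, and define $\operatorname{vecs}\hat\theta(X)=\hat\Phi^\dagger\hat\Psi\operatorname{vecs}X$.

*Assumption 1:* Φ has full column rank.

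*Lemma 5:* Under Assumption 1, let $\eta\le c$ and $L\ge C\eta^{-2}\log(2/\delta)$. With probability at least $1-\delta$, we have $\|\hat\theta(X)-\theta(X)\|\le\eta\|X\|$ for all $X\in\mathbb S^n$.

*Proof:* The input is deterministic, so $x$ is Gaussian with bounded mean and covariance. Each entry of $\hat\Phi-\Phi$ and $\hat\Psi-\Psi$ is thus an average of independent centered subexponential variables. Apply Bernstein's inequality [21] and a union bound. The pseudoinverse is Lipschitz near a matrix of full column rank. ■

**Algorithm 1** (Learning-Based Value Iteration)

1. Collect $L$ trajectories and form $\hat\theta$.
2. *(Projected version only.)* Set $\hat B=\hat\theta_{xu}(I)$. With $e_i$ the coordinate vectors, set $\hat A_{ij}=[\hat\theta_{xx}(e_ie_i^T)]_{ij}$, halved when $i=j$. Replace $\hat\theta_{xx}(X)$ by $\hat A^TX+X\hat A$, and $\hat\theta_{xu}(X)$ by $X\hat B$.
3. From $\hat P(0)=0$, integrate over $[0,s_f]$
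$$\dot{\hat P}=\hat\theta_{xx}(\hat P)+Q-\hat\theta_{xu}(\hat P)R^{-1}\hat\theta_{xu}(\hat P)^T+\alpha\hat PW\hat P.$$
4. Return $\hat K=R^{-1}\hat\theta_{xu}(\hat P(s_f))^T$.

Without Step 2 this is the algorithm of [1], which we call the *original* version. Step 2 amounts to reading a model off the same regression. The sample complexity is governed by
$$\eta_*=\begin{cases}\varepsilon g^{1-1/(2k)}+\varepsilon^{2k}&\text{(bounded breakdown)},\\ \varepsilon g^{\rho}&\text{(unbounded breakdown)}.\end{cases}\tag{9}$$

*Theorem 2:* Under Assumption 1, there are constants $C_1,C_2,\varepsilon_0>0$ with the following property. Let $\alpha<\alpha_\infty$, $0<\varepsilon\le\varepsilon_0$, $0<\delta<1$ and $s_f=C_1p_\alpha^2/\varepsilon$. Suppose that
$$L\ge C_2\,\eta_*^{-2}\log(2/\delta)\quad\text{for the projected version},$$
$$L\ge C_2\,p_\alpha^2\,\eta_*^{-2}\log(2/\delta)\quad\text{for the original version}.$$
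Then, with probability at least $1-\delta$, the iterate exists on $[0,s_f]$ and
$$\|\hat K-K_\alpha\|_F\le\varepsilon.$$

For bounded breakdown, $p_\alpha\lesssim1$, so the two requirements have the same order, and $\alpha=\alpha_\infty$ is also allowed.

If the breakdown is unbounded or $g\ge\varepsilon^{2k}$, the conclusion holds for every
$$s_f\ge\min\{C_1p_\alpha^2/\varepsilon,\ 1+(n/\mu)\log(C_1p_\alpha^2/\varepsilon)\},$$
where $\mu>0$ is the minimum of $\mu_\beta$ over β between $\alpha/2$ and α.

*Proof:* We prove an error bound $C\varepsilon$ with $C_1=1$. The theorem follows on replacing ε by $\varepsilon/C_1$ for any sufficiently large $C_1$, which changes $\eta_*$ by a bounded factor.

*Step 1: reduction to (6).* Work on the event of Lemma 5, with $\eta=c\eta_*$ for the projected version and $\eta=c\eta_*/p_\alpha$ for the original one. In the projected version,
$$\Delta=(\hat A-A)^T\hat P+\hat P(\hat A-A)-\hat P(\hat BR^{-1}\hat B^T-G)\hat P,$$
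so $\pm\Delta\preceq C\eta(I+\hat P^2)$.

In the original version, let $E_1,E_2$ be the errors in $\hat\theta_{xx}(\hat P)$ and $\hat\theta_{xu}(\hat P)$. Then
$$\Delta=E_1-E_2R^{-1}B^T\hat P-\hat PBR^{-1}E_2^T-E_2R^{-1}E_2^T,$$
so $\pm\Delta\preceq C\eta p_\alpha(I+\hat P^2)$ as long as $\|\hat P\|\le2p_\alpha$.

In both versions, Theorem 1 applies with $\nu\le c'\eta_*$ until $\|\hat P\|$ first reaches $2p_\alpha$. The constant $c'$ can be made as small as needed by increasing $C_2$. We show below that $0\preceq\hat P\preceq P_\alpha+C\varepsilon I$ up to that time, within $[0,s_f]$. For small $\varepsilon_0$, the threshold is therefore never reached on $[0,s_f]$.

*Step 2: unbounded breakdown, or $g\ge\varepsilon^{2k}$.* Here $\eta_*\le2\varepsilon g^\rho$ and $\eta_*\lesssim g$. For $\alpha\ge0$ and small $c'$, we have $|\alpha_\pm-\alpha|\le2\alpha_\infty\nu\le g/2$. Lemma 2 then gives
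$$P_{\alpha_+}\preceq P_\alpha+C\nu g^{-\rho}I,\qquad P_{\alpha_-}\succeq P_\alpha-C\nu g^{-\rho}I.$$
For $\alpha<0$, these inequalities hold by monotonicity. Combining them with (7), Lemma 3 and $p_\alpha\lesssim g^{-\rho}$, we obtain
$$-C\big(\nu g^{-\rho}+p_\alpha^2s^{-1}e^{-\mu s/n}\big)I\preceq\hat P(s)-P_\alpha\preceq C\nu g^{-\rho}I$$
for all $s>0$. Since $\nu g^{-\rho}\lesssim\varepsilon$, every stated horizon gives an error $O(\varepsilon)$.

*Step 3: bounded breakdown and $g<\varepsilon^{2k}$.* Now $\alpha>0$ and $\eta_*\le2\varepsilon^{2k}$. Integrating the bound of Lemma 2 gives
$$\|\bar P-P_{\alpha_-}\|+\|\bar P-P_\alpha\|\lesssim(g+\nu)^{1/(2k)}\lesssim\varepsilon.$$
By (7) and Lemma 3, $\hat P(s_f)\succeq P_\alpha-C\varepsilon I$.

For the other side, $\alpha_+\le\alpha_\infty+2\alpha_\infty\nu$ and $\|e^{-r\bar H}\|\lesssim(1+r)^{k-1}$. Since $s_f\asymp1/\varepsilon$, Lemma 4 applies with $\beta=\alpha_\infty$, $j=k$ and $\tau=2\alpha_\infty\nu$ when $c'$ is small. With (7), it gives $\hat P(s)\preceq P_\alpha+C\varepsilon I$ on $[0,s_f]$.

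Finally, in all cases,
$$\|\hat K-K_\alpha\|_F\lesssim\|\hat P(s_f)-P_\alpha\|+\eta p_\alpha\lesssim\varepsilon.\qquad■$$

For fixed α and ε, the failure probability decays exponentially in $L$. The Borel–Cantelli lemma therefore recovers [1, Theorem 2], almost surely. The same argument also gives a bound that is uniform over plants and needs no margin.

*Corollary 1:* Fix $\bar p>0$ and a compact set $\mathcal K$ of stabilizable pairs $(A,B)$ satisfying Assumption 1, with all other data fixed. There are $C_1,C_2,\varepsilon_0$ such that the original version, with $\varepsilon\le\varepsilon_0$, $s_f=C_1/\varepsilon$ and
$$L\ge C_2\,\varepsilon^{-4n}\log(2/\delta),$$
has gain error at most ε with probability at least $1-\delta$. This holds for every pair in $\mathcal K$ and every $\alpha\in[0,\alpha_\infty)$ with $\|P_\alpha\|\le\bar p$.

*Proof:* The constants of Lemma 5 and Theorem 1 are uniform over the family. So are the bounds on α and on $\|H_\beta\|$ for $\beta\in[0,\alpha]$. The Schur form gives $\|e^{-rH_\beta}\|\le\kappa(1+r)^{n-1}$ with a uniform κ [22].

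Take $s_f=1/\varepsilon$ and proceed as in Step 1, with $\nu\le c'\varepsilon^{2n}$. Apply Lemma 4 with $\beta=\alpha_-$, $j=n$ and $\tau=\alpha_+-\alpha_-$. Together with Lemma 3, it places $P(s_f;\alpha_-)$ and $P(s_f;\alpha_+)$ within $C\varepsilon$ of $P_{\alpha_-}$. By (7) and monotonicity, the same holds for $\hat P(s_f)$ and $P(s_f;\alpha)$. The last matrix is within $C\varepsilon$ of $P_\alpha$ by Lemma 3. Rescale ε. ■

### D. Lower Bounds

The singularity of $P_\alpha$ might be invisible in the gain. The next condition excludes this.

*Assumption 2:* For bounded breakdown, $(A_{\alpha_\infty},B)$ has no uncontrollable eigenvalue on the imaginary axis. For unbounded breakdown, $\ker\bar Y\cap\ker B^T=\{0\}$.

The assumption holds whenever $\operatorname{rank}B=n$. In the unbounded case, $\operatorname{rank}[B\ D]=n$ suffices, because $\mathcal F_{\alpha_\infty}(\bar Y)=0$ forces $D^Tv=0$ for every $v$ in the intersection.

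*Lemma 6:* Under Assumption 2, $\operatorname{Tr}(B^T\partial_\alpha P_\alpha B)\gtrsim g^{-\rho}$ for small $g$.

*Proof:* In the unbounded case, $B^TP^\sharp\ne0$, and (4) applies. In the bounded case,
$$A_\alpha^T\partial_\alpha P_\alpha+\partial_\alpha P_\alpha A_\alpha+P_\alpha WP_\alpha=0,\qquad\|\partial_\alpha P_\alpha\|\to\infty.$$
If the claim fails, some limit point $X\succeq0$ of $\partial_\alpha P_\alpha/\|\partial_\alpha P_\alpha\|$ satisfies $XB=0$ and $A_{\alpha_\infty}^TX+XA_{\alpha_\infty}=0$. The range of $X$ is then invariant under $A_{\alpha_\infty}^T$, so it contains an eigenvector $Xv$, with eigenvalue λ. The Lyapunov equation gives $2\operatorname{Re}\lambda\;v^*Xv=0$, so λ is imaginary. Since $B^TXv=0$, this contradicts Assumption 2. ■

A *learner* runs $L$ episodes on $[t_1,t_M]$, observes them continuously, and returns a gain. Its inputs may be randomized and may depend on all past observations, provided that (1) has a unique global strong solution for each candidate plant. It has *energy* Λ if, under $(A,B)$,
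$$\mathbb E\sum_{l=1}^L\int_{t_1}^{t_M}\big(\|x^l\|^2+\|u^l\|^2\big)dt\le\Lambda L.$$
Algorithm 1 has constant energy. A learner is *accurate* on a plant if its output is within ε of that plant's optimal gain with probability at least $1-\delta$.

*Theorem 3:* Under Assumption 2, there are $c,C,\varepsilon_0>0$ with the following property. For each $\alpha\in[0,\alpha_\infty)$ and $\varepsilon\le\varepsilon_0$, there is a stabilizable pair $(\tilde A,\tilde B)$ within $C\eta_*$ of $(A,B)$, with breakdown value above α, such that:

1. Every learner of energy Λ that is accurate on both plants has
$$L\ge c\,\Lambda^{-1}\eta_*^{-2}\log\frac1{4\delta}.$$
This holds even if it knows both pairs and all the other matrices.
2. Under Assumption 1, the projected version is accurate on both plants, with $s_f$ and $L$ as in Theorem 2 after enlarging $C_1$ and $C_2$.

*Proof:* Let $h=a\eta_*$, where $a$ is a large constant, and choose $\varepsilon_0$ small after $a$. A tilde marks quantities of the second plant, which is stabilizable for small $h$. The constant $g_0$ below is small and independent of $a$.

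*Case $g\le g_0$.* Put $Y=Y_{\alpha-h}$ and $S=(Y^2+G)^{-1}$. The matrix $S$ is uniformly bounded, because $\bar Y^2+G\succ0$. Define
$$\tilde A=A-hWSY,\qquad\tilde B=B+hWSB.$$
Direct expansion gives $\tilde{\mathcal F}_{\alpha+h}(Y)=-h^2WSGSW\preceq0$. By Fact 1, $\tilde\alpha_\infty\ge\alpha+h$ and
$$\tilde P_\alpha\preceq\tilde P_{\alpha+h}\preceq P_{\alpha-h}.\tag{10}$$
By (10) and Lemma 6,
$$\operatorname{Tr}\big(R(K_\alpha-\tilde K_\alpha)B\big)\ge\operatorname{Tr}\big(B^T(P_\alpha-P_{\alpha-h})B\big)-Chp_{\alpha-h}\ge c\,h(g+h)^{-\rho}.$$
The last step uses $p_{\alpha-h}=o((g+h)^{-\rho})$ as $g+h\to0$, and its constant is independent of $a$.

For unbounded breakdown, $h\le g$, so $h(g+h)^{-\rho}\ge2^{-\rho}a\varepsilon$. For bounded breakdown,
$$h(g+h)^{-\rho}\ge\tfrac12\min\{hg^{-\rho},h^{1/(2k)}\}\ge\tfrac12a^{1/(2k)}\varepsilon.$$
So $\|K_\alpha-\tilde K_\alpha\|_F>2\varepsilon$ for large $a$.

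*Case $g>g_0$.* Here $\eta_*\asymp\varepsilon$. Fix $Z$ with $DZ\ne0$, and put
$$\tilde B=B+hDZ,\qquad\tilde A=A+hDZR^{-1}(B+hDZ/2)^TP_\alpha.$$
Then $\tilde{\mathcal R}_\alpha(P_\alpha)=0$. For small $h$, the closed-loop matrix (2) remains Hurwitz, uniformly in $\alpha\in[0,\alpha_\infty-g_0]$. Hence $\tilde P_\alpha=P_\alpha$. Strict feasibility at $\alpha_\infty-g_0/2$ persists, so $\tilde\alpha_\infty\ge\alpha+h$. The gains differ by $hR^{-1}Z^TD^TP_\alpha$. Since $P_\alpha\succeq P_0$, this difference has norm above $2\varepsilon$ for large $a$.

*Proof of 1.* In both cases, $[\tilde A-A,\ \tilde B-B]=D\Theta$ with $\|\Theta\|\lesssim h$. The two plants therefore differ by a drift in ζ. By Girsanov's theorem with localization [23] and data processing, the relative entropy of the nominal law of the observations with respect to the alternative law satisfies
$$\mathrm{KL}\le\tfrac12\mathbb E\sum_l\int\|\Theta[x^l;u^l]\|^2dt\lesssim h^2\Lambda L.$$
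A learner accurate on both plants distinguishes them with both error probabilities at most δ. The Bretagnolle–Huber inequality [24] states that the sum of these probabilities is at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\log(1/(4\delta))$.

*Proof of 2.* The exact iteration of the second plant is an instance of (6) for the first, with $\eta=O(h)$. Let $s\to\infty$ in (7) and use Lemma 2 as in the proof of Theorem 2. This gives $\tilde P_\alpha\succeq P_\alpha-C\varepsilon I$. Also $\tilde P_{\alpha+h}\preceq P_\alpha+C\varepsilon I$, by (10) in the first case and by (7) in the second. Convexity now gives
$$\|\tilde P_{\alpha+\tau}-\tilde P_\alpha\|\le\frac{|\tau|}h\|\tilde P_{\alpha+h}-\tilde P_\alpha\|\lesssim\frac{|\tau|\varepsilon}h,\qquad|\tau|\le h.$$
The constants of Lemma 5 and Theorem 1 are uniform near $(A,B)$, and $\tilde p_\alpha\lesssim p_\alpha\lesssim\varepsilon/h$. Steps 1 and 2 of the proof of Theorem 2 thus apply to the second plant, with this bound in place of Lemma 2. The resulting error is $O(\nu\varepsilon/h+p_\alpha^2/s_f)$, which is at most ε for large $C_1$ and $C_2$. ■

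For $\delta\le1/8$, Theorems 2 and 3 identify the order $\eta_*^{-2}\log(1/\delta)$. The extra factor $p_\alpha^2$ for the original version reflects a real loss.

*Proposition 1:* Suppose that Assumption 1 holds, $W\succ0$, $A$ is Hurwitz, and the breakdown is unbounded with $k=0$. Fix α with $g$ small, and let $\hat K_\infty$ be the limit of the original version as $s_f\to\infty$. As $L\to\infty$, this limit exists with probability tending to one, and $\sqrt L(\hat K_\infty-K_\alpha)$ converges in law to a centered Gaussian matrix of total variance at least $cg^{-6}$.

By Theorem 2, the projected version has squared error $O(g^{-4}/L)$ at any fixed confidence level.

*Proof:* Write $P=P_\alpha$. This equilibrium is exponentially stable and attracts $P(s;\alpha)$. For $\hat\theta$ near θ, the iterate therefore converges to an equilibrium that depends smoothly on $\hat\theta$. To first order, the gain error is a linear function $\mathcal L(E)$ of $E=\hat\theta(P)-\theta(P)$.

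By Itô's formula, $\operatorname{vecs}E=\hat\Phi^\dagger r$, where $r_j$ is the sample mean of
$$2\int_{t_j}^{t_{j+1}}x^TP\Big(\sum_iN_iu\,dw_i+D\,d\zeta\Big).$$
These integrals are uncorrelated. Since $W\succ0$, each has variance at least $c\|P\|^2$. So $\sqrt L\operatorname{vecs}E$ is asymptotically Gaussian with covariance at least $c\|P\|^2I$. The limiting total variance of the gain is thus at least $c\|P\|^2\|\mathcal L(E^\circ)\|_F^2$, where $E^\circ$ has $xx$-block $I$ and is zero elsewhere.

Now $\mathcal L(E^\circ)=R^{-1}B^TX$, where $A_\alpha^TX+XA_\alpha+I=0$. By (2),
$$X=PO_\alpha P,\qquad O_\alpha=\int_0^\infty e^{-rH_\alpha^T}Y_\alpha^2e^{-rH_\alpha}dr.$$
Since $k=0$, $O_\alpha$ converges as $g\to0$. Its limit is positive definite. Otherwise $\bar H$ would have an eigenvector in $\ker\bar Y$, which would be an unstable eigenvector of $A^T$.

Assumption 2 holds because $W\succ0$. By (4), $\operatorname{Tr}(B^TXB)\gtrsim\|PB\|_F^2\gtrsim g^{-2}$. Hence $\|\mathcal L(E^\circ)\|_F\gtrsim g^{-2}$, while $\|P\|\asymp g^{-1}$. ■

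## III. EXAMPLES

In all examples, $Q=R=I$, $N_i=0$, and $B$ is invertible, so Assumption 2 holds. Assumption 1 can also be met. Choose finitely many values of $z$ whose outer products span the symmetric matrices. Steer the mean state and the input through these values in a time so short that the state covariance is negligible, and sample short subintervals there.

### A. Scalar Model of a Force Field

Let $dx=(ax+u)dt+d\zeta$, so that $Y_\alpha=-a+\sqrt{a^2+1-\alpha}$. The sign of the field determines the complexity.

| Field | $\alpha_\infty$ | Breakdown | ρ | $L/\log(1/\delta)$ |
|---|---|---|---|---|
| Convergent, $a<0$ | $1+a^2$ | bounded, $k=1$ | $1/2$ | $\min\{\varepsilon^{-2}g^{-1},\varepsilon^{-4}\}$ |
| Null, $a=0$ | $1$ | unbounded, $k=1$ | $3/2$ | $\varepsilon^{-2}g^{-3}$ |
| Divergent, $a>0$ | $1$ | unbounded, $k=0$ | $2$ | $\varepsilon^{-2}g^{-4}$ |

### B. A Stable, Fully Actuated Plant That Is Hard to Learn

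Let $J$ be the $n\times n$ nilpotent Jordan block, and take
$$A=J^T-2I,\qquad B=I,\qquad W=5I-2(J+J^T).$$
Then $I\preceq W\preceq9I$, $\mathcal F_1(2I)=0$ and $A^T+2I=J$. By Fact 1, $Y_1=2I$.

For $\alpha>1$, the matrix $J^TJ-(\alpha-1)W$ is not positive semidefinite. It would equal $\Pi_\alpha(0)\succeq0$ if a solution existed. Hence $\alpha_\infty=1$, $\bar P=I/2$ and $k=n$.

For $g\le\varepsilon^{2n}$, Theorem 3 requires $L\gtrsim\varepsilon^{-4n}\log(1/(4\delta))$ at constant energy. By (10), both plants have value matrices of norm at most $1/2$. The exponent in Corollary 1 is therefore optimal in every dimension. Unlike in [12], the plant is fully actuated.

### C. A Plant That Needs the Projection

Take
$$A=\begin{bmatrix}-1&1\\-1&0\end{bmatrix},\qquad B=2I,\qquad W=\begin{bmatrix}4&2\\2&4\end{bmatrix}.$$
Then $Y=\operatorname{diag}(2,0)$ solves $\mathcal F_1(Y)=0$, and both $A$ and $-(A^T+Y)$ are Hurwitz. So $Y_1=Y$ is singular, while $Y_\alpha\succ0$ for $\alpha<1$ because $W\succ0$. Thus $\alpha_\infty=1$, the breakdown is unbounded with $k=0$, and Proposition 1 applies.

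## IV. CONCLUSION

We have strengthened the convergence theorem for learning-based risk-sensitive value iteration to a finite-sample theorem that holds uniformly up to breakdown. Under a rank condition and for $\alpha\ge0$, its orders in the accuracy, the confidence and the distance to breakdown are optimal. The original algorithm attains them when the Riccati solution stays bounded, and the projected version attains them in both cases.

As in [1], accuracy is measured on the gain. Very near breakdown, an accurate gain need not have finite exponential cost. The corresponding complexity for the cost, and the dependence of the constants on the dimension, are not determined here.
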